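# A short proof of the limitations of shallow nets approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin (Neural Networks, 2017) estimated the error with which shallow nets of $n$ neurons approximate a random function associated with a reproducing kernel Hilbert space. We give a short, elementary proof of this theorem, with explicit constants. The known proof counts sign patterns by means of real algebraic geometry. Ours uses one polynomial that vanishes at the $n$ directions of the net and has mean close to its maximum. This polynomial confines the well approximable functions to a few ellipsoids of small volume.

**Keywords:** Shallow nets, ridge functions, reproducing kernel Hilbert space, probabilistic lower bound

## 1. Introduction

A shallow net with $n$ neurons is a sum of $n$ ridge functions. Maiorov [7] proved that, for the worst function in a Sobolev ball in $d$ variables, such sums are no more accurate than polynomials of degree about $n^{1/(d-1)}$. Maiorov, Meir and Ratsaby [8] showed that this behaviour is typical: it occurs outside a set of exponentially small measure. Lin [6, Theorem 2.1] extended their result to a family of reproducing kernel Hilbert spaces and error norms.

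The difficulty in these theorems is that the directions of the net may depend on the target, while the profiles are arbitrary and unbounded. In [6, 8] it is handled by counting the sign vectors of the coefficients of all nets, and then converting the count into a measure estimate.

We replace both steps. Any $n$ directions are zeros of a spherical polynomial $q$ of degree $O(n^{1/(d-1)})$ with $0\le q\le 1$ and mean at least $3/4$. Multiplication by $q$ gives a contraction of large Hilbert–Schmidt norm that annihilates every net with these directions. A function close to such a net must therefore lie in a small ellipsoid. Since $q$ ranges over a bounded set of low dimension, a union bound finishes the proof. The only result we quote is the orthonormality of the basis in which the theorem is formulated.

Section 2 states the theorem, and Section 3 discusses earlier work. Section 4 defines the measures. Section 5 contains the proofs.

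## 2. Main results

Let $d\ge2$, and let $\mathbf B^d$ and $\mathbf S^{d-1}$ be the unit ball and sphere of $\mathbf R^d$. We approximate from the set

$$N_n:=\Big\{\sum_{i=1}^n\phi_i(\xi_i\cdot x):\ \xi_i\in\mathbf S^{d-1},\ \phi_i\in L^2([-1,1])\Big\}.$$

### 2.1. Reproducing kernel Hilbert spaces

Let $\omega$ be the uniform probability measure on $\mathbf S^{d-1}$. Let $\Pi_k\subset L^2(\omega)$ consist of the restrictions of the homogeneous polynomials of degree $k$. Its dimension is

$$D_k=\prod_{i=1}^{d-1}\frac{k+i}{i}.$$

The spherical harmonics of degrees $k,k-2,\dots$ give an orthonormal basis $\{Y_{k,l}\}_{l=1}^{D_k}$ of $\Pi_k$. For this and every other orthonormal basis,

$$\sum_l Y_{k,l}(\xi)^2=D_k\qquad(\xi\in\mathbf S^{d-1}).\tag{2.1}$$

Indeed, the sum does not depend on the basis, so it is rotation invariant, and its integral is $D_k$.

Let $U_k$ be the Gegenbauer polynomial of degree $k$ and index $d/2$; it has the parity of $k$. For suitable constants $v_k>0$, the functions

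$$P_{k,l}(x):=v_k\int Y_{k,l}(\xi)\,U_k(\xi\cdot x)\,d\omega(\xi),\qquad k\ge0,\ 1\le l\le D_k,\tag{2.2}$$

form an orthonormal basis of $L^2(\mathbf B^d)$; see [9]. This is the basis (2.4) of [6], with two indices merged. We define the *components* of $f\in L^2(\mathbf B^d)$ by

$$f_k:=\sum_l\langle f,P_{k,l}\rangle\,Y_{k,l}\in\Pi_k .$$

Let $(\alpha_k)$ and $(\beta_k)$ be positive nonincreasing sequences. The spaces $\mathcal H_K$ and $\mathcal H^*$ of [6, (2.5) and (2.6)] are defined by the norms

$$\|f\|_K^2=\sum_{k\ge0}\frac{\|f_k\|^2}{\beta_k},\qquad \|f\|_*^2=\sum_{k\ge0}\frac{\|f_k\|^2}{\alpha_k}.$$

Put $\mathcal H_K^R:=\{f:\|f\|_K\le R\}$ and $\operatorname{dist}(f,N_n,\mathcal H^*):=\inf_{g\in N_n}\|f-g\|_*$.

### 2.2. Results and remarks

**Theorem 2.1.** *Suppose that $\lambda_k:=\beta_k/\alpha_k\le1$ is nonincreasing. Let $R>0$, $n\ge1$, and*

$$m:=\lfloor n^{1/(d-1)}\rfloor,\qquad t:=\lfloor400d^2n^{1/(d-1)}\rfloor .$$

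*(a) There is a probability measure $\rho_n$ on $\mathcal H_K^R$ under which*

$$\tfrac14R^2\lambda_t\le\operatorname{dist}(f,N_n,\mathcal H^*)^2\le R^2\lambda_t\tag{2.3}$$

*holds with probability at least $1-e^{-n^{d/(d-1)}}$.*

*(b) The lower bound in (2.3) holds with at least the same probability under the measure $\rho$ of [6, Section 4], which does not depend on $n$.*

*(c) Every $f\in\mathcal H_K^R$ satisfies $\operatorname{dist}(f,N_n,\mathcal H^*)^2\le R^2\lambda_m$.*

Part (a) is the statement of [6, Theorem 2.1], with $c=1$ and $c'=400d^2$. The factor printed there as $R$ must be $R^2$ by homogeneity, as it is in [6, (5.4)].

Parts (b) and (c) are the two estimates that the proof in [6] addresses. That proof bounds the error from above on all of $\mathcal H_K^R$, and from below under $\rho$, which lives on a larger set. We state the three parts separately because the following stronger readings are false; see Section 5.3.

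**Remark 2.2.** The measure in (a) cannot in general be independent of $n$, even if it is allowed to live on all of $L^2(\mathbf B^d)$.

**Remark 2.3.** No single index $\lfloor c'n^{1/(d-1)}\rfloor$, with $c'$ depending only on $d$, can replace both $t$ in (b) and $m$ in (c). For polynomially decaying weights such as $\lambda_k=(k+1)^{-r}$, the distinction changes only a constant factor.

## 3. Comparisons and related work

The only earlier proof of the probabilistic lower bound that we know is that of [8], which [6] adapts. It has three stages:

1. The coefficients of a net are expressed as polynomials in auxiliary parameters, and their sign patterns are counted. This stage comes from [7] and rests on Warren's bound [12] for the number of components of the complement of real algebraic hypersurfaces.
2. Most points of a Euclidean ball are shown to have many large coordinates.
3. The ball is partitioned according to the positions and signs of those coordinates, and the count is applied to each piece.

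The first two stages enter [6] as quoted results, its Lemmas 5.1 and 5.2. Sign counting also underlies the recent worst-case bounds of Geuchen, Salanevich, Schavemaker and Voigtlaender [2]. The proof below uses none of the three stages, and it needs no concentration inequality.

Other methods are known for special targets. Oskolkov [10] related ridge approximation on the disc to quadrature formulas and treated radial functions. Konovalov, Leviatan and Maiorov [5] compared ridge and polynomial approximation of radial functions in every dimension. The preprint [1] uses a matrix rank test for particular oscillating targets. One hard function gives a point mass for which a lower bound holds, but it does not show that hard functions fill most of a ball, which is the content of (b).

Several of our ingredients are borrowed:

- The description of ridge functions by their components, and the upper bound (c), are classical [7, 9, 10].
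- Squaring a polynomial that vanishes at the nodes is the standard device for cubature lower bounds [11]. Quadrature bounds of the form $1-n/\dim$, parallel to Lemma 5.1, appear in the work of Hinrichs, Krieg, Novak and Vybíral [3].
- Property (iii) in the proof of Lemma 5.2 is a form of the easy half of the apolarity lemma [4, Lemma 1.15].
- The bound on the size of a separated set is the usual volume comparison.

What we have not found elsewhere is the use of these ingredients to cover a neighbourhood of all shallow nets by a few small ellipsoids.

## 4. Construction of the probability measures

For an integer $s\ge1$, consider the Euclidean space

$$E_s:=\Pi_{s+1}\times\dots\times\Pi_{2s},\qquad\|F\|^2:=\sum_{s<k\le2s}\|F_k\|^2 .$$

For $s=1,2,4,\dots$, let $F^{(s)}$ be independent random vectors, each uniform in the unit ball of $E_s$.

Lin's measure $\rho$ is the law of the function $f$ with $f_0=f_1=0$ and

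$$f_k=R\sqrt{\beta_s}\,F^{(s)}_k\qquad(s<k\le2s,\ \ s=1,2,4,\dots).\tag{4.1}$$

This defines an element of $L^2(\mathbf B^d)$ when $\sum_k\beta_k<\infty$, as is the case for a continuous kernel. Otherwise $f$ may be read as its sequence of components, with no change in the proof.

To define $\rho_n$, let $s$ be the power of two with

$$100d^2n^{1/(d-1)}\le s<200d^2n^{1/(d-1)},\tag{4.2}$$

so that $2s\le t$. Let $\rho_n$ be the law of the polynomial $f$ with

$$f_k=R\sqrt{\lambda_t\alpha_k}\,F^{(s)}_k\qquad(s<k\le2s)\tag{4.3}$$

and all other components zero. Since $\lambda_t\le\lambda_k$ for these $k$, we always have

$$\|f\|_K^2\le R^2,\qquad\|f\|_*^2\le R^2\lambda_t.\tag{4.4}$$

In particular, $\rho_n$ is a measure on $\mathcal H_K^R$.

## 5. Proofs

### 5.1. Components of a net and the upper bounds

For $\xi\in\mathbf S^{d-1}$ put $Z_{k,\xi}:=\sum_lY_{k,l}(\xi)Y_{k,l}$. Then $\langle Z_{k,\xi},p\rangle=p(\xi)$ for every $p\in\Pi_k$.

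Since $U_k$ has the parity of $k$ and $|\xi|^2=1$, the function $\xi\mapsto U_k(\xi\cdot x)$ belongs to $\Pi_k$. By (2.2), its expansion is

$$v_kU_k(\xi\cdot x)=\sum_lY_{k,l}(\xi)P_{k,l}(x).\tag{5.1}$$

Thus the ridge function $x\mapsto v_kU_k(\xi\cdot x)$ has $k$-th component $Z_{k,\xi}$, and its other components vanish. The $U_k$ span a dense subspace of $L^2([-1,1])$, and $\phi\mapsto\phi(\xi\cdot x)$ is a bounded map into $L^2(\mathbf B^d)$. Hence every $g\in N_n$ with directions $\xi_1,\dots,\xi_n$ satisfies

$$g_k\in\operatorname{span}\{Z_{k,\xi_1},\dots,Z_{k,\xi_n}\}\qquad\text{for all }k.\tag{5.2}$$

**Proof of the upper bounds.** The upper bound in (a) follows from (4.4), because $0\in N_n$.

For (c), note that $D_{m-1}\le m^{d-1}\le n$. So there are points $\xi_1,\dots,\xi_n$ such that no nonzero element of $\Pi_{m-1}$ vanishes at all of them. The same then holds for $\Pi_k$ with $k<m$, as one sees on multiplying by the $(m-1-k)$-th power of a coordinate. Equivalently, the $Z_{k,\xi_i}$ span $\Pi_k$.

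Given $f\in L^2(\mathbf B^d)$, write $f_k=\sum_ic_{k,i}Z_{k,\xi_i}$ for $k<m$. By (5.1), the net $\sum_i\sum_{k<m}c_{k,i}v_kU_k(\xi_i\cdot x)$ has components $f_k$ for $k<m$ and $0$ for $k\ge m$. Therefore

$$\operatorname{dist}(f,N_n,\mathcal H^*)^2\le\sum_{k\ge m}\frac{\|f_k\|^2}{\alpha_k}\le\lambda_m\sum_{k\ge m}\frac{\|f_k\|^2}{\beta_k},\tag{5.3}$$

which proves (c). ∎

### 5.2. The lower bounds

**Lemma 5.1.** *For any integer $a\ge0$ and any $n$ points of $\mathbf S^{d-1}$, there is $q\in\Pi_{2a}$ that vanishes at these points and satisfies $0\le q\le1$ and $\int q\,d\omega\ge1-n/D_a$.*

**Proof.** The elements of $\Pi_a$ that vanish at the points form a subspace of dimension $r\ge D_a-n$. Take an orthonormal basis $p_1,\dots,p_r$ of it, and put $q:=(p_1^2+\dots+p_r^2)/D_a$. Then $\int q\,d\omega=r/D_a$. Completing the basis to one of $\Pi_a$ and applying (2.1) gives $q\le1$. ∎

Let $\Sigma$ be the set of all $G\in E_s$ for which there are directions $\xi_1,\dots,\xi_n$ with $G_k\in\operatorname{span}\{Z_{k,\xi_1},\dots,Z_{k,\xi_n}\}$ for $s<k\le2s$.

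**Lemma 5.2.** *Let $s\ge100d^2n^{1/(d-1)}$, and let $F$ be uniform in the unit ball of $E_s$. Then*

$$\mathbf P\{\operatorname{dist}(F,\Sigma)<1/2\}\le e^{-n^{d/(d-1)}}.$$

**Proof.** Put $M:=\dim E_s$ and $a:=\lceil4dn^{1/(d-1)}\rceil$. Then $2a\le s/(10d)$, and

$$D_a\ge(a/d)^{d-1}\ge4n,\qquad\frac{D_{k-2a}}{D_k}=\prod_{i=1}^{d-1}\Big(1-\frac{2a}{k+i}\Big)\ge\frac9{10}\quad(k>s).$$

By Lemma 5.1, any $n$ directions are zeros of some element of

$$Q:=\Big\{q\in\Pi_{2a}:\ 0\le q\le1,\ \int q\,d\omega\ge\tfrac34\Big\}.$$

*Step 1: contractions that annihilate nets.* For $q\in\Pi_{2a}$, define a linear map from $E_s$ to a Euclidean coordinate space by

$$T_qF:=\big(\langle F_k,\,qY_{k-2a,l}\rangle\big)_{s<k\le2s,\ 1\le l\le D_{k-2a}}.$$

It depends linearly on $q$, and each $qY_{k-2a,l}$ lies in $\Pi_k$. It has three properties.

(i) $\|T_qF\|\le\|q\|_\infty\|F\|$, by Bessel's inequality applied to each $qF_k$.

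(ii) If $q\in Q$, then (2.1) and the Cauchy–Schwarz inequality give

$$\operatorname{tr}(T_q^*T_q)=\sum_{k,l}\|qY_{k-2a,l}\|^2=\sum_kD_{k-2a}\int q^2\,d\omega\ge\frac9{10}\cdot\frac9{16}\,M\ge\frac M2 .$$

(iii) If $q$ vanishes at the directions of $G\in\Sigma$, then $T_qG=0$. Indeed, $\langle Z_{k,\xi_i},qY_{k-2a,l}\rangle=q(\xi_i)Y_{k-2a,l}(\xi_i)=0$.

*Step 2: a covering by ellipsoids.* Let $Q_0$ be a maximal subset of $Q$ whose elements are more than $1/10$ apart in the supremum norm. The balls of radius $1/20$ about them in $\Pi_{2a}$ are disjoint and lie in a ball of radius $21/20$. Comparing volumes, and using $M\ge sD_{2a}\ge400D_{2a}$, we get

$$|Q_0|\le21^{D_{2a}}\le21^{M/400}.$$

Suppose that $\|F\|\le1$ and $\|F-G\|<1/2$ for some $G\in\Sigma$. Choose $q\in Q$ vanishing at the directions of $G$, and $p\in Q_0$ with $\|p-q\|_\infty\le1/10$. By (iii) and (i),

$$\|T_pF\|\le\|T_q(F-G)\|+\|T_{p-q}F\|\le0.6 .$$

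So $F$ lies in one of the ellipsoids

$$\mathcal E_p:=\{X\in E_s:\ \|X\|^2+\|T_pX\|^2\le1.36\},\qquad p\in Q_0.$$

*Step 3: their volume.* By (i) and (ii), the eigenvalues $\mu_1,\dots,\mu_M$ of $T_p^*T_p$ lie in $[0,1]$ and have sum at least $M/2$. Since $1+\mu\ge2^\mu$ on $[0,1]$, the volume of $\mathcal E_p$ divided by that of the unit ball is

$$1.36^{M/2}\prod_{j=1}^M(1+\mu_j)^{-1/2}\le1.36^{M/2}\,2^{-M/4}.$$

Consequently

$$\mathbf P\{\operatorname{dist}(F,\Sigma)<1/2\}\le\big(21^{1/400}\cdot1.36^{1/2}\cdot2^{-1/4}\big)^M\le e^{-M/100},$$

because the logarithm of the bracket is less than $0.008+0.154-0.173=-0.011$. Finally, $M\ge sD_a\ge100\,n^{d/(d-1)}$. ∎

**Proof of the lower bounds in (a) and (b).** Take $s$ as in (4.2), and put $F:=F^{(s)}$. Under either measure, $f_k=w_kF_k$ for $s<k\le2s$, with constants $w_k>0$ satisfying

$$w_k^2/\alpha_k\ge R^2\lambda_t .$$

For (4.3) this is an equality. For (4.1) it follows from $\beta_s/\alpha_k\ge\lambda_s\ge\lambda_t$.

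For any $g\in N_n$, the vector $(g_k/w_k)_{s<k\le2s}$ belongs to $\Sigma$ by (5.2). Hence

$$\|f-g\|_*^2\ge\sum_{s<k\le2s}\frac{w_k^2}{\alpha_k}\Big\|F_k-\frac{g_k}{w_k}\Big\|^2\ge R^2\lambda_t\operatorname{dist}(F,\Sigma)^2 .$$

By Lemma 5.2, the right side is at least $R^2\lambda_t/4$ with probability at least $1-e^{-n^{d/(d-1)}}$. This completes the proof of Theorem 2.1. ∎

### 5.3. Justification of the remarks

This subsection concerns only the formulation of the theorem and is not used in its proof.

*Remark 2.2.* If one measure served for all $n$, the Borel–Cantelli lemma would give an $f$ satisfying (2.3) for all large $n$.

For $\alpha_k=1$ and $\beta_k=(k+1)^{-r}$, no $f\in\mathcal H_K$ does so. Indeed, by (5.3) its squared distance to $N_n$ is $o(\lambda_m)=o(\lambda_t)$.

If $\inf_k\lambda_k>0$, which the hypotheses allow, no $f\in L^2(\mathbf B^d)$ does so. Indeed, a finite distance means that $f-g\in\mathcal H^*$ for some net $g$. The first inequality of (5.3), applied to $f-g$, then shows that $\operatorname{dist}(f,N_n,\mathcal H^*)\to0$.

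Neither argument depends on the values of the constants $c$ and $c'$.

*Remark 2.3.* Suppose that $u=\lfloor c'n^{1/(d-1)}\rfloor$ served in both (b) and (c), and let $\alpha_k\equiv1$. Take $\beta_k=1$ for $k<u$ and let $\beta_u\to0$. Then (c) shows that every $f$ with $f_k=0$ for all $k\ge u$ lies in the $L^2$-closure of $N_n$.

Now let $s$ be a large power of two, and choose $n$ with $0<2s-u\le c'+1$. Take $\beta_k=1$ for $k<2s$, and choose the remaining weights so that $\sum_{k\ge2s}\beta_k\le1/s$. Then $\lambda_u=1$. By symmetry, $\mathbf E\|F_k^{(s)}\|^2\le D_k/\dim E_s\le2^{d-1}/s$. So under $\rho$,

$$\mathbf E\operatorname{dist}(f,N_n,\mathcal H^*)^2\le\mathbf E\sum_{k\ge u}\|f_k\|^2=O(R^2/s).$$

For large $s$ this contradicts (b) with index $u$.
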